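# SOLUTIONS OF SQUARE CONSTRAINED EQUATIONS THAT SURVIVE ALL $C^1$-SMALL PERTURBATIONS, WITH APPLICATIONS TO COMPLEMENTARITY AND EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For a continuously differentiable system of $p$ equations in $p$ unknowns on a closed convex set, we characterize the compact sets of solutions near which every $C^1$-small perturbation of the system is solvable. The criterion follows from a min–max formula for the least number of solutions of nondegenerate perturbed systems. In this formula, an arc of solutions of corank one acts as an edge of limited capacity in a network. In contrast to the case of uniformly small continuous perturbations, a nonisolated solution of a polynomial system, or a component of degree zero, can survive all $C^1$-small perturbations. For a single solution of an analytic system, the criterion reduces to an interiority condition, a rank condition and one inequality, and it implies a Hölder estimate. For complementarity problems the criterion is sufficient, and it is necessary under strict complementarity. We also construct a nonisolated generalized Nash equilibrium that survives separate $C^2$-small perturbations of each player's copy of the shared constraints.

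**Key words:** constrained equation; nonisolated solution; critical solution; stability; Brouwer degree; min–max theorem; complementarity problem; generalized Nash equilibrium problem.

**AMS subject classifications.** 47H11, 47J05, 49J53, 90C33.

## 1 Introduction

We study the constrained equation

$$\Phi(u)=0,\quad u\in P, \tag{1.1}$$

where $\Phi:\mathbb R^p\to\mathbb R^p$ is of class $C^1$, and $P\subset\mathbb R^p$ is closed and convex. Nothing is assumed about the structure of its solution set $\mathcal S$. The perturbed problems have the form

$$\Psi(u)=0,\quad u\in P, \tag{1.2}$$

where $\Psi$ is of class $C^1$, and $\Psi-\Phi$ is small in the norm $\|g\|_1=\sup_u(\|g(u)\|+\|g'(u)\|)$.

We call a compact set $C\subset\mathcal S$ *robust* if for each neighborhood $V$ of $C$ there is $\delta>0$ such that (1.2) has a solution in $V$ whenever $\|\Psi-\Phi\|_1<\delta$. A solution $\bar u$ is robust if $\{\bar u\}$ is. A cutoff argument shows that only the size of the perturbation near $C$ matters. Thus robustness covers right-hand side perturbations and every smooth dependence on parameters. By mollification, it also covers perturbations with small values and a small Lipschitz constant.

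A nonisolated solution of a square system is singular. Izmailov, Kurennoy and Solodov [12], and Arutyunov and Izmailov [1] in the constrained case, showed that if such a solution is noncritical (satisfies a Lipschitzian error bound), it can survive only those right-hand side perturbations that are tangent to $\operatorname{im}\Phi'(\bar u)$. They also showed that a critical solution survives an open cone of perturbations under a 2-regularity condition. Later covering theorems allow more general constraint sets [2] and set-valued mappings [11]. Higher-order theorems for smooth mappings that cover a full neighborhood by means of a regular nonzero root of a model (see [15] and its references) require more unknowns than equations.

Accordingly, it is remarked in [1] that stability under all small perturbations is not to be expected at nonisolated solutions. We ask whether it can occur nevertheless, and exactly when.

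For perturbations that are small only in the uniform norm, degree theory gives the answer; see O'Neill [14], and Franek and Krčál [6] for a complete quantitative criterion. For isolated zeros, control of first derivatives makes no difference: removal of zeros of index zero by $C^1$-small perturbations goes back to Simon and Titus [16], and further references are in [4]. Degree theory is also a standard source of sufficient conditions in complementarity [7]. In game theory, components of index zero are known to be able to survive the finite-dimensional class of payoff perturbations [9]. We know of no earlier characterization of robustness for nonisolated solutions. The following example shows that it must differ from the one for the uniform norm.

**Example 1.1** Let $P=\mathbb R^2=\mathbb C$ and $\Phi(u)=(\operatorname{Im}u)\,u^2$, so that $\mathcal S$ is the real axis. Fix a disk centered at $0$, and let $\Psi$ be $C^1$-close to $\Phi$, with no zeros on the boundary circle. On this circle, $\operatorname{Re}(\Psi(u)/u^2)$ is $C^1$-close to $\operatorname{Im}u$, so it has exactly two zeros. Hence the winding number of $\Psi(u)/u^2$ is $-1$, $0$ or $1$, and that of $\Psi$ is at least $1$. Therefore the nonisolated solution $0$ is robust.

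Now let $\varphi(y)=\operatorname{sign}(y)\max\{|y|-\varepsilon,0\}$. The function $\operatorname{sign}(\operatorname{Im}u)u^2$ on the two caps $|\operatorname{Im}u|\ge\varepsilon$ of the disk extends to a nonvanishing continuous function $G$ on the disk. For small $\varepsilon>0$ and then small $\tau>0$, the mapping $\varphi(\operatorname{Im}u)u^2+\tau G(u)$ is uniformly close to $\Phi$ and has no zeros in the disk.

The mechanism is as follows. A uniformly small perturbation can carry any number of signed zeros away along the solution set. A $C^1$-small perturbation can do so where the corank of $\Phi'$ is at least two. Where the solution set leaves a domain $U$ through a point of corank one, however, it can change the degree on $U$ only between two adjacent values. If there are $b$ such exits, the degree ranges over an interval of length $b$, whose midpoint we call the index of $U$.

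In Section 2 we prove that this is the only obstruction: *a compact set of solutions is robust if and only if each of its neighborhoods contains such a domain, with closure in $\operatorname{int}P$, whose index exceeds $b/2$ in absolute value.* The index can be computed from two opposite right-hand side perturbations. The criterion follows from an exact formula for the least number of perturbed solutions. Sections 3 and 4 treat complementarity problems and generalized Nash equilibrium problems.

We use the following notation. The closed ball with center $u$ and radius $t$ is $B(u,t)$. The closure, interior and boundary of $U$ are $\operatorname{cl}U$, $\operatorname{int}U$ and $\partial U$. The Brouwer degree of $\Psi$ on $U$ with respect to $0$ is $\deg(\Psi,U)$. A zero $u$ of $\Psi$ is nonsingular if $\det\Psi'(u)\ne0$, and its *sign* is then the sign of this determinant. Subvectors and submatrices are written as $u_J$ and $M_{IJ}$.

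## 2 Robustness results

Let $Z=\Phi^{-1}(0)$, and let $Z_0$, $Z_1$, $Z_2$ consist of the zeros at which $\Phi'$ has corank $0$, $1$, and at least $2$, respectively. The set $Z_0$ is countable, and $Z_2$ is closed. For $a\in Z_1$, let $\Pi_a$ be the orthogonal projector onto $\operatorname{im}\Phi'(a)$. Near $a$, the equation $\Pi_a\Phi(u)=0$ defines a $C^1$ curve $\Gamma_a$. This curve contains all nearby zeros, and at those belonging to $Z_1$ its tangent line is $\ker\Phi'$.

We call a bounded open set $U$, possibly empty, a *cut* if every $a\in Z\cap\partial U$ has the following properties:

- $a\in Z_1$;
- near $a$ we have $U=\{h_a<0\}$, where $h_a$ is a $C^1$ function, $h_a(a)=0$, and $h_a'(a)$ does not vanish on $\ker\Phi'(a)$.

Such points $a$ are the *gates* of $U$. The restriction of $\Pi_a\Phi$ to $\partial U$ is a local diffeomorphism at $a$. Hence gates are isolated, and their number $b(U)$ is finite.

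For each gate, let $\nu_a$ be the unit normal to $\operatorname{im}\Phi'(a)$ for which $\det(\Phi'(a)+\nu_ah_a'(a))>0$. Choose small neighborhoods $O_a$ of the gates, and smooth functions $\chi_a$ with small disjoint supports such that $\chi_a=1$ on $O_a$.

If $\|\Psi-\Phi\|_1$ is small, then $\Psi$ has no zeros on $\partial U\setminus\bigcup_aO_a$, and $\Pi_a\Psi$ has exactly one zero $x_a(\Psi)$ on $\partial U\cap O_a$. This zero depends continuously on $\Psi$, and $x_a(\Psi)-a=O(\|\Psi-\Phi\|_1)$. Set

$$r_a(\Psi)=\langle\nu_a,\Psi(x_a(\Psi))\rangle .$$

Then $\Psi$ has no zeros on $\partial U$ if and only if all $r_a(\Psi)$ are nonzero. For small numbers $c_a$ and any $C^1$ mapping $g$,

$$r_a\Big(\Psi+\sum_{a'}c_{a'}\chi_{a'}\nu_{a'}\Big)=r_a(\Psi)+c_a,\qquad r_a(\Phi+\tau g)=\tau\langle\nu_a,g(a)\rangle+o(\tau). \tag{2.1}$$

In particular, every pattern of signs of the $r_a$ is attained by arbitrarily small perturbations. Passing to the opposite side of $\partial U$ at $a$ reverses the signs of $\nu_a$ and $r_a$.

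The first lemma is a version of the familiar rule that a boundary zero counts with weight $1/2$.

**Lemma 2.1** *For every cut $U$ there are a number $\operatorname{ind}U$ and $\delta>0$ such that*

$$\deg(\Psi,U)=\operatorname{ind}U+\frac12\sum_a\operatorname{sign}r_a(\Psi) \tag{2.2}$$

*whenever $\|\Psi-\Phi\|_1<\delta$ and $\Psi$ has no zeros on $\partial U$. If $g$ is of class $C^1$ and $g(a)\notin\operatorname{im}\Phi'(a)$ at all gates, then for small $\tau>0$*

$$\operatorname{ind}U=\tfrac12\big(\deg(\Phi+\tau g,U)+\deg(\Phi-\tau g,U)\big). \tag{2.3}$$

**Proof.** Let $\Psi^0$ and $\Psi^1$ have the same pattern of signs. For $s\in[0,1]$, set $\Psi^s=(1-s)\Psi^0+s\Psi^1$ and

$$c_a(s)=(1-s)r_a(\Psi^0)+sr_a(\Psi^1)-r_a(\Psi^s).$$

For small $\delta$, the homotopy $\Psi^s+\sum_ac_a(s)\chi_a\nu_a$ from $\Psi^0$ to $\Psi^1$ stays in the domain of the functions $r_a$. By (2.1), it has no zeros on $\partial U$. So the degree depends only on the pattern of signs.

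Fix a gate $a$ and signs $s_{a'}$ at the other gates. For small $\tau>0$, consider

$$\Psi_c=\Phi+(\tau h_a+c)\chi_a\nu_a+\tau\sum_{a'\ne a}s_{a'}\chi_{a'}\nu_{a'} .$$

Then $r_a(\Psi_c)=c$. For $c=0$ the only zero on $\partial U$ is $a$, and it is nonsingular and positive. It continues to a zero $u(c)$ of $\Psi_c$. Differentiating $\Psi_c(u(c))=0$ and multiplying by $\nu_a$ gives $\tau h_a'(a)u'(0)=-1$. So $u(c)$ enters $U$ as $c$ becomes positive, and by excision the degree increases by one. This proves (2.2). Formula (2.3) follows from (2.1) and (2.2). ■

The degrees of small perturbations on $U$ are therefore exactly the integers from $\operatorname{ind}U-b(U)/2$ to $\operatorname{ind}U+b(U)/2$. We call $U$ *essential* if zero is not among them, that is, if

$$|\operatorname{ind}U|>b(U)/2 .$$

The next lemma creates and cancels zeros at a cost that does not depend on their number. It uses Hopf's extension theorem [10, Chapter 5]: a mapping of total degree zero from the boundary of a compact connected oriented $n$-manifold, $n\ge2$, into the sphere $S^{n-1}$ extends to the manifold. Damping such an extension by a small positive factor is a standard device; see, e.g., the proof of the extendability criterion in [6].

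Let $A$ be a $p\times p$ matrix with singular values $\sigma_1\ge\dots\ge\sigma_p$, and let $0\le k\le p$. Using bases of right and left singular vectors, write $u=(x,y)$ and $\Psi=(\Psi_1,\Psi_2)$ in $\mathbb R^k\times\mathbb R^{p-k}$. Set $D=\{\|x\|\le2,\ \|y\|\le2\}\subset B(0,3)$. Conditions on $\sigma_0$ or $\sigma_{p+1}$ are regarded as satisfied.

**Lemma 2.2** *Let $\delta>0$ and $\sigma_k>20\delta$. Let $\Psi$ be of class $C^1$, with $\|\Psi(0)\|\le\delta$ and $\|\Psi'-A\|\le\delta$ on $B(0,3)$. Then:*

*(a) The zero set of $\Psi_1$ in $D$ is the graph of a $C^1$ mapping $x=\xi(y)$, $\|y\|\le2$. In particular, if $k=p$, then $\Psi$ has only one zero in $D$.*

*Assume in addition that $\sigma_{k+1}\le\delta$, and that all zeros of $\Psi$ are nonsingular. Then each operation below can be performed by adding to $\Psi$ a mapping $g$ supported in $D$, with $\|g\|_1\le c\delta$ for an absolute constant $c$. All zeros remain nonsingular, and no other zero is created, deleted, moved or changed in sign.*

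*(b) Let $p-k\ge2$. Let $T$ be a set of zeros in $B(0,1)$. Let $v_1,\dots,v_l\in B(0,1)$, not necessarily distinct, satisfy $\|\Psi(v_j)\|\le\delta$, and let $s_1,\dots,s_l$ be signs with the same sum as the signs in $T$. One can delete $T$ and create, for each $j$, a zero of sign $s_j$ within distance $1/2$ of $v_j$.*

*(c) Let $p-k=1$. The zeros in $D$, ordered by $y$, alternate in sign. One can delete any family of disjoint pairs of consecutive zeros lying in $B(0,1)$.*

**Proof.** Write $\Psi(u)=Au+e(u)$, so that $\|e\|\le4\delta$ and $\|e'\|\le\delta$ on $D$. Let $A_1$ be the first diagonal block of $A$. The mapping $x\mapsto-A_1^{-1}e_1(x,y)$ is a contraction of $\{\|x\|\le2\}$ into $\{\|x\|\le1/5\}$. This gives (a), with $\|\xi\|\le1/5$ and $\|\xi'\|\le1/19$. Moreover,

$$19\delta\|x-\xi(y)\|\le\|\Psi_1(x,y)\|\quad\text{on }D. \tag{2.4}$$

Set $\psi(y)=\Psi_2(\xi(y),y)$. Since $\sigma_{k+1}\le\delta$, we have $\|\psi\|\le6\delta$ and $\|\psi'\|\le3\delta$. The zeros of $\Psi$ in $D$ correspond to those of $\psi$. By the Schur complement formula, nonsingularity is preserved, and the signs agree up to a common factor $\pm1$.

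Let $\tilde\psi$ be *any* $C^1$ mapping equal to $\psi$ for $\|y\|\ge3/2$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,3/2]$ and to $0$ on $[7/4,\infty)$. For $\tau\in(0,1)$, put $\lambda(y)=1-(1-\tau)\chi(\|y\|)>0$. Then

$$\lambda\tilde\psi-\psi=\tau(\tilde\psi-\psi)-(1-\tau)\chi(\|\cdot\|)\psi .$$

For small $\tau$, the $C^1$ norm of this difference is at most an absolute constant times $\delta$. Define

$$g(x,y)=\big(0,\ \chi(\|x\|)(\lambda\tilde\psi-\psi)(y)\big).$$

The mapping $\Psi+g$ has the same first component as $\Psi$, and its second component on the graph of $\xi$ is $\lambda\tilde\psi$. So its zeros in $D$ and their signs are given by those of $\tilde\psi$. It remains to choose $\tilde\psi$.

In case (c), consecutive simple zeros of the scalar function $\psi$ have opposite signs. We change $\psi$ to a nonvanishing function on an interval around each pair.

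In case (b), choose distinct points $y_j$, not zeros of $\psi$, within $1/4$ of the $y$-components of the $v_j$. By (2.4), $(\xi(y_j),y_j)$ is within $1/2$ of $v_j$. Take a ball centered at $0$, of radius in $(5/4,3/2)$, with no zeros of $\psi$ on its boundary. Remove from it small disjoint open balls around the $y_j$ and around the zeros to be kept. The remaining manifold is connected, because $p-k\ge2$.

Let $\tilde\psi=\psi$ outside the large ball and on the balls around the kept zeros. On the ball around $y_j$, let $\tilde\psi$ be affine, with a zero of the required sign at $y_j$. The condition on the signs says that $\tilde\psi/\|\tilde\psi\|$ has total degree zero on the boundary of the remaining manifold. Hopf's theorem, followed by smoothing, gives a $C^1$ extension without further zeros. ■

We can now state the main result. For an open set $V$, define

$$N_\pm(V)=\sup\big\{\pm\operatorname{ind}U-b(U)/2\ \big|\ U\text{ is a cut},\ \operatorname{cl}U\subset V\cap\operatorname{int}P\big\}.$$

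Since the empty set is a cut, these are nonnegative integers or $+\infty$.

**Theorem 2.1** *Let $\Phi:\mathbb R^p\to\mathbb R^p$ be of class $C^1$, and let $P$ be closed and convex.*

*(a) Let $U$ be a cut, and let $\|\Psi-\Phi\|_1$ be small enough. If all zeros of $\Psi$ in $\operatorname{cl}U$ are nonsingular, then at least $\operatorname{ind}U-b(U)/2$ of them are positive, and at least $-\operatorname{ind}U-b(U)/2$ are negative. In particular, if $U$ is essential, every $\Psi$ close enough to $\Phi$ has a zero in $\operatorname{cl}U$.*

*(b) Let $V$ be open, $K\subset V$ compact, and $\varepsilon>0$. There is $\Psi$ with $\|\Psi-\Phi\|_1<\varepsilon$ whose zeros in $K\cap P$ are all nonsingular, with at most $N_+(V)$ of them positive and at most $N_-(V)$ negative.*

**Proof.** For (a), add $\tau\sum_a\chi_a\nu_a$ to $\Psi$, with $\tau\neq0$ small. This makes all $r_a$ nonzero and does not increase the number of zeros of either sign in $\operatorname{cl}U$. Now apply (2.2).

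For (b), we first remove the constraint. If $\operatorname{int}P=\emptyset$, then $\Phi(P)$ has measure zero, and a constant perturbation leaves no zeros in $P$. Otherwise, fix $u^0\in\operatorname{int}P$ and a smooth compactly supported function $\chi$ equal to $1$ on $K$. Set $H(u)=u+t\chi(u)(u^0-u)$. For small $t>0$, $H$ is an orientation-preserving diffeomorphism, $\|\Phi\circ H-\Phi\|_1<\varepsilon/2$, and $H(K\cap P)\subset V\cap\operatorname{int}P$. It suffices to apply the unconstrained result to these last two sets, with a smaller tolerance, and compose with $H$.

So let $P=\mathbb R^p$. We divide the zero set into finitely many pieces, orient the gates between them optimally, and then cancel zeros inside each piece. Constants $L$ and $c_p>1$, depending only on $p$, are specified in Step 4. Fix $\delta_0>0$ with $c_p^{3L}\delta_0<\varepsilon$.

*Step 1: the grid.* Choose $\eta\in(0,1/2)$ such that the closed $10\eta$-neighborhood of $K$ lies in $V$, and $\|\Phi'(u)-\Phi'(v)\|\le\delta_0$ for all $u,v$ in this neighborhood with $\|u-v\|\le6\eta$.

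Take a grid of closed cubes of diameter $\eta$ with the following property: every point of $Z\setminus Z_2$ on a grid hyperplane belongs to $Z_1$, lies on no other grid hyperplane, and has $\ker\Phi'$ transversal to this hyperplane.

To obtain it, cover $Z_1$ by countably many curves $\Gamma_a$, and choose the offsets of the $p$ families of hyperplanes in turn. The $i$th family must avoid $Z_0$, the critical values of the $i$th coordinate on these curves, and the countably many points of $Z_1$ on the earlier families. By Sard's theorem, almost every offset works.

Call a cube *inner* if its distance from $K$ is at most $\eta$, and *outer* if it is not inner but meets an inner cube. An inner or outer cube is *flexible* if it meets $Z_2$. An inner cube is *rigid* if it meets $Z$ but not $Z_2$.

For each flexible or rigid cube $Q$, fix $z_Q\in Q\cap Z$, with $z_Q\in Z_2$ in the flexible case. Set

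$$A_Q=\Phi'(z_Q),\qquad \Psi_Q(v)=\frac{\Psi(z_Q+2\eta v)}{2\eta},\qquad |g|_\eta=\sup_u\Big(\frac{\|g(u)\|}{2\eta}+\|g'(u)\|\Big),$$

and fix singular bases for $A_Q$. Note that $\|g\|_1\le|g|_\eta=\|g_Q\|_1$. Also $\Phi_Q(0)=0$, and $\|\Phi_Q'-A_Q\|\le\delta_0$ on $B(0,3)$.

*Step 2: cells.* The interior of a rigid cube $Q$ is a cut. Call $Q$ *thin* if $p=1$ or $\sigma_{p-1}(A_Q)>40\delta_0$. If $Q$ is not thin, its interior is declared to be a single *cell*.

Let $Q$ be thin, and let $|\Psi-\Phi|_\eta\le\delta_0$. Apply Lemma 2.2(a) to $\Psi_Q$ with $k=p-1$ and $\delta=2\delta_0$. All zeros of $\Psi$ in $D_Q=z_Q+2\eta D\supset Q$ lie on a curve $\gamma_\Psi(y)$, $y\in[-2,2]$, where $y$ is an affine coordinate. By the implicit function formula, $\gamma_\Psi\to\gamma_\Phi$ in $C^1$ as $\Psi\to\Phi$.

By compactness, $[-2,2]$ can be divided into finitely many closed intervals $I$, each of one of the following types:

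1. $\gamma_\Phi(I)$ does not meet $Q\cap Z$.
2. $\gamma_\Phi(I)\subset\operatorname{int}Q$.
3. Near $\gamma_\Phi(I)$ the cube coincides with a half-space $\{h\le0\}$, with $h$ affine, and $(h\circ\gamma_\Phi)'\ne0$ on $I$.

Choose the division points different from the $y$-coordinates of the gates of $\operatorname{int}Q$ and of the points of $Z_0$. The cells of $Q$ are the nonempty sets $\operatorname{int}Q\cap\{y\in\operatorname{int}I\}$.

For $\Psi$ close to $\Phi$, a cell of type 1 contains no zeros. In the other two cases, the part of $\gamma_\Psi$ in the cell is connected. Therefore

$$\text{the zeros of }\Psi\text{ in any cell of }Q\text{ are consecutive among its zeros in }D_Q. \tag{2.5}$$

*Step 3: an optimal orientation.* A *cluster* is a connected component of the union of the flexible cubes. Let $W_1,\dots,W_m$ be the cells, together with the interiors of the clusters that consist of inner cubes only. Let $W_0$ be the complement of the union of their closures.

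No point of $Z_2$ lies on $\partial W_i$ for $i\ge1$. Indeed, if such a point belongs to an inner cube, all cubes containing it are flexible, so it is interior to a cluster. By the choice of the hyperplanes, near every zero on $\partial W_i$ a hyperplane transversal to $\ker\Phi'$ separates $W_i$ from exactly one other set $W_j$, $j\ge0$.

Thus $W_1,\dots,W_m$ are cuts, and their gates are the edges of a finite multigraph on $\{0,\dots,m\}$. For $I\subset\{1,\dots,m\}$, the set

$$U_I=\operatorname{int}\bigcup_{i\in I}\operatorname{cl}W_i$$

is a cut with closure in $V$. Its gates are the edges with exactly one end in $I$.

For an orientation of the edges and for $i\ge1$, define the integer

$$e_i=\operatorname{ind}W_i+\tfrac12\big(\#\{\text{edges entering }i\}-\#\{\text{edges leaving }i\}\big).$$

Choose an orientation minimizing $\sum_{i\ge1}|e_i|$. We use the path-reversal argument that is standard for orientations with prescribed degrees, a subject going back to Hakimi [8].

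Reversing a directed path raises $e_i$ by one at its start, lowers it by one at its end, and changes nothing else. So no directed path leads from $0$, or from a vertex with $e_i<0$, to a vertex with $e_j>0$. Likewise, none leads from a vertex with $e_i<0$ to $0$.

Let $I_+$ consist of the vertices from which a vertex with $e_j>0$ can be reached. Let $I_-$ consist of those that can be reached from a vertex with $e_j<0$. Paths of length zero are allowed. Neither set contains $0$. We have $e_i\ge0$ on $I_+$, and no edge enters $I_+$. Similarly, $e_i\le0$ on $I_-$, and no edge leaves $I_-$.

Take $\Psi^0=\Phi+\tau\sum_a(\pm\chi_a\nu_a)-w$, where the sum is over all edges and $\|w\|\ll\tau$. Choose the signs so that $r_a(\Psi^0)$, computed for $W_i$, is positive exactly when $a$ enters $i$. By Sard's theorem, $w$ can be chosen so that all zeros of $\Psi^0$ are nonsingular. For small $\tau>0$:

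- $|\Psi^0-\Phi|_\eta\le\delta_0$, and (2.5) holds for $\Psi^0$;
- $\Psi^0$ has no zeros in the inner cubes that do not meet $Z$;
- $\Psi^0$ has no zeros on any $\partial W_i$, and (2.2) applies to every $U_I$.

Hence $\deg(\Psi^0,W_i)=e_i$. By additivity of the degree,

$$\begin{aligned}\sum_i\max\{e_i,0\}&=\deg(\Psi^0,U_{I_+})=\operatorname{ind}U_{I_+}-b(U_{I_+})/2\le N_+(V),\\ \sum_i\max\{-e_i,0\}&=-\deg(\Psi^0,U_{I_-})=-\operatorname{ind}U_{I_-}-b(U_{I_-})/2\le N_-(V).\end{aligned} \tag{2.6}$$

*Step 4: the cost of local operations.* Suppose the current mapping $\Psi$ has only nonsingular zeros, and $|\Psi-\Phi|_\eta\le\theta$ with $\theta\ge\delta_0$. Let $Q$ be flexible or rigid.

Among the $p+1$ numbers $\delta=40\cdot20^j\theta$, $0\le j\le p$, there is one for which $A_Q$ has no singular value in $(\delta,20\delta]$. Let $k$ be the number of singular values above $20\delta$. Then all hypotheses of Lemma 2.2 hold for $\Psi_Q$. Unless $Q$ is thin, $p-k\ge2$. Zeros of $\Phi$ in $B(z_Q,2\eta)$, after rescaling, can serve as the points $v_j$.

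An operation from the lemma changes $\Psi$ only in $B(z_Q,6\eta)$. It replaces the bound $\theta$ by $c_p\theta$, where $c_p=1+40\cdot20^pc$.

Divide the grid into $L$ classes, with $L$ depending only on $p$, so that distinct cubes of one class are more than $12\eta$ apart. Operations on the cubes of one class have disjoint supports and can be done simultaneously. Hence a *sweep*, consisting of at most one operation per cube, multiplies $\theta$ by at most $c_p^L$. After three sweeps starting from $\Psi^0$, we still have $\|\Psi-\Phi\|_1<\varepsilon$.

*Step 5: cancellation.* The first sweep treats the rigid cubes. In each cell $W_i$, delete pairs of zeros of opposite signs until only $|e_i|$ zeros remain, all with the sign of $e_i$. If $p-k\ge2$, use Lemma 2.2(b). If $p-k=1$, the cube is thin, and we use Lemma 2.2(c) together with (2.5), which earlier deletions preserve. If $p=k$, there is nothing to delete.

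In each cluster, choose a spanning tree for the intersection graph of its cubes. Choose a root, which must be an outer cube if the cluster has one. Assign each zero in the cluster to one cube of the cluster containing it. Let $s_Q$ be the sum of the signs of the zeros assigned to $Q$ and its descendants.

In the second sweep, consider each nonroot cube $Q$ with parent $Q'$, so that $\|z_{Q'}-z_Q\|\le2\eta$. By one application of Lemma 2.2(b):

- create $|s_Q|$ zeros of sign $-\operatorname{sign}s_Q$ in $B(z_Q,\eta)$, and assign them to $Q$;
- create $|s_Q|$ zeros of sign $\operatorname{sign}s_Q$ in $B(z_{Q'},\eta)$, and assign them to $Q'$.

Afterwards, the signs assigned to each nonroot cube sum to zero. Those assigned to the root sum to the original total of the cluster, which is $e_i$ if the interior of the cluster is $W_i$. All zeros assigned to $Q$ lie in $B(z_Q,\eta)$.

In the third sweep, cancel as many opposite pairs as possible among the zeros assigned to each flexible cube. Only zeros assigned to roots remain. If a root $Q$ is outer, its zeros lie outside $K$, since $\operatorname{dist}(z_Q,K)>\eta$.

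Every zero of $\Psi^0$ in $K$ belonged to a cell or a cluster. So each zero of the final mapping in $K$ is one of the $|e_i|$ zeros left for some $W_i$, and these have the sign of $e_i$. Now (2.6) completes the proof. ■

**Corollary 2.1** *Under the assumptions of Theorem 2.1, the following hold.*

*(a) A compact set $C\subset\mathcal S$ is robust if and only if, for every neighborhood $V$ of $C$, there is an essential cut $U$ with $\operatorname{cl}U\subset V\cap\operatorname{int}P$.*

*(b) Let $V$ be bounded and open, with $\mathcal S\cap\partial V=\emptyset$. Let $m(\delta)$ be the least number of solutions of (1.2) in $V$, over all $\Psi$ with $\|\Psi-\Phi\|_1<\delta$ for which these solutions are nonsingular. Then*

$$\lim_{\delta\to0+}m(\delta)=N_+(V)+N_-(V).$$

**Proof.** Sufficiency in (a) and the lower bound in (b) follow from Theorem 2.1(a). If there is no essential cut for an open neighborhood $V$ of $C$, then $N_\pm(V)=0$. Theorem 2.1(b), with a compact neighborhood $K$ of $C$, shows that $C$ is not robust.

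For the upper bound in (b), take a compact neighborhood $K\subset V$ of $\mathcal S\cap V$. Small perturbations have no zeros in $(V\setminus K)\cap P$, so Theorem 2.1(b) applies. ■

If there are no zeros of corank one near $C$, cuts near $C$ have no gates, and (a) becomes the classical condition of nonzero degree. For a single solution of an analytic system, it is enough to examine one cut.

**Corollary 2.2** *Let $\Phi$ be real-analytic near $\bar u\in\mathcal S$, and consider the condition*

$$\operatorname{rank}\Phi'(u)=p-1\quad\text{for all }u\in Z\setminus\{\bar u\}\text{ close to }\bar u. \tag{2.7}$$

*Under (2.7), $Z\setminus\{\bar u\}$ consists near $\bar u$ of a finite number $b\ge0$ of arcs ending at $\bar u$. All small open balls centered at $\bar u$ are then cuts with $b$ gates and the same index $\iota$.*

*The solution $\bar u$ is robust if and only if $\bar u\in\operatorname{int}P$, (2.7) holds, and $|\iota|>b/2$. In that case there is $\alpha>0$ such that (1.2) has a solution $u$ with $\|u-\bar u\|\le\|\Psi-\Phi\|_1^\alpha$ whenever $\|\Psi-\Phi\|_1$ is small enough.*

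**Proof.** We use three standard facts (see [3, 5]).

- In small closed balls around one of its points, an analytic set is a topological cone over its intersection with the sphere.
- A one-dimensional analytic germ has finitely many half-branches, each crossing small spheres once and transversally.
- A positive globally subanalytic function of $\rho>0$ is bounded below by a power of $\rho$ near $0$.

We work in a small ball around $\bar u$. There $Z$ is a cone with vertex $\bar u$, and so is $Z_2$ unless it is empty. Put $\Lambda=Z\setminus(Z_2\cup\{\bar u\})$. No point $a\in\Lambda$ is isolated in $Z$. Hence $a\in Z_1$, and by analyticity $\Gamma_a\subset Z$. So $\Lambda$ is a one-dimensional manifold.

Let $K$ be compact with $K\cap Z\subset\Lambda$, and let $g$ be a $C^1$ mapping with $g(a)\notin\operatorname{im}\Phi'(a)$ on $K\cap Z$. Then

$$\Phi+\tau g\text{ has no zeros in }K\text{ for small }\tau>0. \tag{2.8}$$

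This is the instability of noncritical solutions from [12], and the proof is short. Suppose $\Phi(u_j)=-\tau_jg(u_j)$ with $u_j\in K$, $u_j\to a$ and $\tau_j\to0+$. Since $\Pi_a\Phi$ is a submersion, there are $\hat u_j\in\Gamma_a$ with $u_j-\hat u_j=O(\tau_j)$. Then $-\tau_jg(u_j)=\Phi'(a)(u_j-\hat u_j)+o(\tau_j)$. This gives $g(a)\in\operatorname{im}\Phi'(a)$, a contradiction.

Such a mapping $g$ always exists. Orient $\Lambda$ by a unit tangent field $t$. Let $\nu(a)$ be the unit normal to $\operatorname{im}\Phi'(a)$ with $\det(\Phi'(a)+\nu(a)t(a)^{\mathrm T})>0$, and approximate the continuous field $\nu$ on $K\cap Z$ by a smooth $g$. At a gate $a\in K$ of any cut, $r_a(\Phi+\tau g)$ is then positive exactly when $t(a)$ points outward. By (2.8), a cut $U$ with $Z\cap\operatorname{cl}U\subset\Lambda$ is never essential.

Assume (2.7). Then $\Lambda$ consists of $b$ arcs, and small balls are cuts with $b$ gates. Orient the arcs outward and apply (2.8) to the closed shell between two spheres. By (2.2), the two balls have the same index. Sufficiency now follows from Corollary 2.1.

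Conversely, let $\bar u$ be robust. Take a small open ball $B$ centered at $\bar u$, and an essential cut $U$ with $\operatorname{cl}U\subset B\cap\operatorname{int}P$. Then $\operatorname{cl}U$ meets $Z_2\cup\{\bar u\}$. If it meets $Z_2$, the connected set $Z_2\cap\operatorname{cl}B$ lies in $U$, because it misses $\partial U$. This cone therefore misses $\partial B$ and equals $\{\bar u\}$. Otherwise, $\bar u\in\operatorname{cl}U\setminus Z_2$ and $Z_2\cap\operatorname{cl}B=\emptyset$. In both cases $\bar u\in\operatorname{cl}U\subset\operatorname{int}P$, and (2.7) holds.

Suppose $|\iota|\le b/2$. There are three cases, and each contradicts the essentiality of $U$.

1. Let $\bar u\in U$. Orient the arcs so that the right-hand side of (2.2) for $B$ is zero. Apply (2.8) to the shell between $\partial B$ and a small ball in $U$ centered at $\bar u$. This gives $\deg(\Phi+\tau g,U)=\deg(\Phi+\tau g,B)=0$.
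2. Let $\bar u$ be a gate of $U$ that is not isolated in $Z$. Then $\Gamma_{\bar u}\subset Z$, and the arguments above apply with $\Lambda\cup\{\bar u\}$ in place of $\Lambda$.
3. Let $\bar u$ be a gate that is isolated in $Z$. Then $b=0$ and $\iota=0$, so $\langle\nu_{\bar u},\Phi\rangle$ does not change sign along $\Gamma_{\bar u}$. One of the mappings $\Phi\pm\tau\nu_{\bar u}$ has no zeros in $\operatorname{cl}B$ for small $\tau>0$.

For the estimate, we bound the number $\delta$ of Lemma 2.1 for the ball of radius $\rho$. Only the homotopy in that proof restricts $\delta$. The positive constants $c_i$ and all implied constants below are independent of $\rho$.

Let $\sigma$ be the minimum of $1$ and the least singular values of $\Phi'(a)$ on the tangent spaces of the sphere at the gates. Set $s=c_1\rho\sigma$. Since $\Phi''$ is bounded, for small $c_1$ the derivative of $\Pi_a\Phi$ in the tangent chart varies by at most $\sigma/4$ on the cap of radius $4s$ around $a$. So we can take $O_a$ of radius $s$, with $\|\chi_a\|_1=O(1/s)$.

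Let $\mu>0$ be the minimum of $\|\Phi\|$ on the sphere outside the sets $O_a$. The functions $r_a$ have their stated properties for $\|\Psi-\Phi\|_1<\delta_1=c_2\min\{\sigma s,\mu\}$, and $r_a(\Psi)=O(\|\Psi-\Phi\|_1/\sigma)$. The homotopy stays in this range if $\delta=c_3\sigma s\delta_1$. This is a positive globally subanalytic function of $\rho$, so it exceeds $\rho^{1/\alpha}$ for some $\alpha>0$ and all small $\rho$. The estimate follows. ■

In particular, a nonisolated robust solution of an analytic system has corank at least two and is critical, while all other nearby solutions are noncritical. In Example 1.1, $\iota=2$ and $b=2$.

**Example 2.1** Let $P=\mathbb C$ and $\Phi=fG$. Here $f$ is a smooth real function having $0$ as a regular value, and $G$ is a smooth complex function whose zeros lie in $\{f=0\}$. These zeros form $Z_2$. Since $f\pm i\tau$ never vanishes, (2.3) with $g=iG$ gives $\operatorname{ind}U=\deg(G,U)$ for every cut $U$.

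1. Let $f=\operatorname{Im}u$ and $G=u^2-1$. A cut meets the real axis in $b(U)/2$ intervals, and its index is the number of the points $\pm1$ that it contains. Hence a compact set of solutions is robust if and only if it contains $[-1,1]$. At both points $\pm1$ the 2-regularity condition of [1, Corollary 2.2] holds, but the pair $\{-1,1\}$ is not robust.

2. Let $f=|u|^2-1$ and $G=(u-1)^2(u^*+1)^2$, where $u^*$ is the conjugate of $u$. The solution set is the unit circle, and the degree of $\Phi$ on an annulus $V$ around it is zero. Yet $1$ and $-1$ are both robust, with $\iota=\pm2$ and $b=2$. Here $N_+(V)=N_-(V)=1$, so the least number of nonsingular perturbed solutions is two.

**Example 2.2** On $P=\mathbb C^2=\mathbb R^4$, let $\ell=\operatorname{Re}(u_1+u_2)/2$ and $\Phi(u)=(u_1^2-\ell^2,\ u_2^2-\ell^2)$. The solutions form the line $u_1=u_2\in\mathbb R$, and the corank is one on it away from $0$. So $b=2$.

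For $\tau\in(0,1]$, the mapping $\Phi+\tau(\ell^2,\ell^2)$ vanishes only at $0$. It therefore has the degree of $(u_1^2,u_2^2)$, which is $4$. By (2.2), $\iota\ge3$, so $0$ is robust. By homogeneity, this nonisolated solution survives *all* right-hand side perturbations with the square-root estimate that [1, Corollary 2.2] provides on a cone.

**Remark 2.1** The criterion is not necessary for survival under $C^2$-small perturbations. For $\Phi(u)=(\operatorname{Im}u)^2u^3$, condition (2.7) fails at $0$. But if $\Psi$ is $C^2$-close to $\Phi$, then $\operatorname{Re}(\Psi(u)/u^3)$ has at most four zeros on a given circle around $0$. As in Example 1.1, $\Psi$ has a zero in the closed disk.

## 3 Complementarity problems

Consider the nonlinear complementarity problem (NCP)

$$z\ge0,\quad F(z)\ge0,\quad\langle z,F(z)\rangle=0, \tag{3.1}$$

with a $C^1$ mapping $F:\mathbb R^s\to\mathbb R^s$. Robustness now refers to $C^1$-small perturbations of $F$. For a solution $z$, let $I_1(z)=\{i\mid z_i>0\}$ and $I_0(z)=\{i\mid z_i=F_i(z)=0\}$. Strict complementarity means that $I_0(z)=\emptyset$.

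Since Theorem 2.1 needs only one derivative, we can use the $C^1$ reformulation

$$\Phi(u)=F(\zeta(u))-\beta(u),\qquad\zeta_i(u)=\max\{u_i,0\}^2,\quad\beta_i(u)=\min\{u_i,0\}^2, \tag{3.2}$$

with $P=\mathbb R^s$. The mapping $\zeta$ takes the zeros of $\Phi$ homeomorphically onto the solutions of (3.1). A $C^1$-small change of $F$ gives a $C^1$-small change of $\Phi$ on bounded sets. Hence robust sets of zeros give robust sets of solutions.

At a strictly complementary solution $z=\zeta(u)$, set $J=I_1(z)$. The columns of $\Phi'(u)$ are positive multiples of the columns of $F'(z)$ for $i\in J$, and of the coordinate vectors for $i\notin J$. So $\Phi'(u)$ and $F'(z)_{JJ}$ have the same corank and the same sign of determinant. The empty determinant is taken to be $1$.

Everything in this section also holds, with the same proofs, when some variables $z_i$ are free and are paired with equations $F_i(z)=0$. For these indices we put $\zeta_i=u_i$ and $\beta_i=0$, and count them in $I_1$.

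### 3.1 Linear complementarity problem

Let $F(z)=Mz+c$, and let $\bar z$ be a solution with index sets $I_0$ and $I_1$. Let $\mathcal J$ consist of the sets $J$ with $I_1\subset J\subset I_1\cup I_0$ and $\det M_{JJ}\ne0$. By [1, Proposition 3.1], for $J\in\mathcal J$ the solution $\bar z$ survives the replacement of $F$ by $F-y$, for small $y$ in the cone

$$C_J=\big\{y\ \big|\ (M_{JJ}^{-1}y_J)_i\ge0\ \ (i\in J\cap I_0),\quad M_{iJ}M_{JJ}^{-1}y_J\ge y_i\ \ (i\in I_0\setminus J)\big\}.$$

Let $\omega_J$ be the fraction of the unit sphere occupied by $C_J$, and set

$$n(y)=\sum_{J\in\mathcal J:\ y\in C_J}\operatorname{sign}\det M_{JJ},\qquad\iota=\sum_{J\in\mathcal J}\omega_J\operatorname{sign}\det M_{JJ}.$$

If this signed total size of the cones is large enough, then $\bar z$ survives all perturbations.

**Proposition 3.1** *Assume that every solution $z\ne\bar z$ near $\bar z$ is strictly complementary, and that $M_{JJ}$ has corank one for $J=I_1(z)$. Then these solutions form a finite number $b$ of segments issuing from $\bar z$, and*

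$$n(y)+n(-y)=2\iota,\qquad|n(y)-\iota|\le b/2\quad\text{for almost all }y. \tag{3.3}$$

*If $|\iota|>b/2$, then $\bar z$ is robust. In that case there is $\theta>0$ such that, whenever $\|g\|_1$ is small enough, problem (3.1) with $F+g$ has a solution $z$ satisfying $\|z-\bar z\|\le\|g(\bar z)\|/\theta$.*

**Proof.** The solution set is a finite union of polyhedra, so near $\bar z$ it is a cone. By assumption it is one-dimensional away from $\bar z$, which gives the segments. For small $\rho>0$, the set

$$U=\{u\mid\|\zeta(u)-\bar z\|^2+\|\beta(u)-F(\bar z)\|^2<\rho^2\}$$

is a cut for (3.2), with one gate on each segment.

Consider a zero $u\in U$ of $\Phi-\tau y$, where $\tau>0$. Put $z=\zeta(u)$, and let $J$ be the set of indices of its positive or free components. Then $I_1\subset J\subset I_1\cup I_0$ and $M_{JJ}(z-\bar z)_J=\tau y_J$. For $y$ outside finitely many hyperplanes, this forces $J\in\mathcal J$ and $y\in\operatorname{int}C_J$.

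Conversely, for small $\tau$ each such $J$ gives one strictly complementary solution, and hence one zero in $U$ of sign $\operatorname{sign}\det M_{JJ}$. So $\deg(\Phi-\tau y,U)=n(y)$. By (2.3), $n(y)+n(-y)=2\operatorname{ind}U$ for almost all $y$. Integration over the sphere gives $\operatorname{ind}U=\iota$. Now (3.3) follows from Lemma 2.1, and robustness from Corollary 2.1.

For the estimate, fix a small ball $B(\bar z,\rho)$ and then a small $\delta>0$. Let $\|g\|_1\le\delta$. If $g(\bar z)=0$, take $z=\bar z$. Otherwise, put $t=\|g(\bar z)\|/\delta\le1$ and

$$g_t(z)=g(\bar z+t(z-\bar z))/t .$$

The $C^1$ norm of $g_t$ on $B(\bar z,2\rho)$ is $O(\delta)$, uniformly in $g$. So the problem with $F+g_t$ has a solution $z'\in B(\bar z,\rho)$. The set of complementary pairs is conical near $(\bar z,F(\bar z))$. Hence $\bar z+t(z'-\bar z)$ solves the problem with $F+g$, and we can take $\theta=\delta/\rho$. ■

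**Example 3.1** Let $c=0$, $\bar z=0$, and

$$M=\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&0\end{pmatrix}.$$

This differs in the last entry from a matrix of Murty [13]. Every principal submatrix of order at least two has positive column sums. So for $y\le0$, a solution of the problem with $F-y$ has at most one positive component.

For $y=0$ the solutions form the ray $\{(0,0,t)\mid t\ge0\}$, and Proposition 3.1 applies with $b=1$. For $y<0$ the supports of the solutions are $\emptyset$, $\{1\}$ and $\{2\}$, so $n(y)=-1$. For $y$ near $(1,1,1)$ they are $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{1,2,3\}$. The determinants are $-3$, $-4$, $-4$ and $24$, so $n(y)=-2$.

Thus $\iota=-3/2$, and the nonisolated solution $0$ is robust with a Lipschitzian estimate.

### 3.2 Nonlinear complementarity problem

**Proposition 3.2** *Let $F$ be of class $C^1$. Let $C$ be a compact set of solutions of (3.1), and $C'$ the corresponding set of zeros of (3.2). If every neighborhood of $C'$ contains the closure of an essential cut, then $C$ is robust. If all points of $C$ are strictly complementary, the converse also holds.*

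**Proof.** The first assertion follows from Corollary 2.1.

For the converse, suppose the condition on cuts fails. By the same corollary, there are mappings $\Psi$ arbitrarily close to $\Phi$ with no zeros in a fixed neighborhood of $C'$. By strict complementarity, $C$ splits into disjoint compact sets $C^J=\{z\in C\mid I_1(z)=J\}$.

Let $R$ be the complement of $J$. Near the zeros corresponding to $C^J$, the substitution $v=\zeta(u)-\beta(u)$ is a diffeomorphism. It turns $\Phi$ into

$$\big(F_J(v_J,0),\ F_R(v_J,0)+v_R\big).$$

Express $\Psi$ in the same coordinates. On a fixed neighborhood of the projection of $C^J$, solve $\Psi_R=0$ for $v_R=\xi(v_J)$, with $\xi$ close to $-F_R(\cdot,0)$ in $C^1$. Then

$$g_J(v_J)=\Psi_J(v_J,\xi(v_J))-F_J(v_J,0)$$

is $C^1$-small, and $F_J(\cdot,0)+g_J$ has no zeros in that neighborhood.

Using cutoffs with disjoint supports, add $g_J(z_J)$ to $F_J$ near each $C^J$. A solution of the perturbed problem near $C^J$ would satisfy $z_R=0$ and $F_J(z_J,0)+g_J(z_J)=0$. So there is none, and $C$ is not robust. ■

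Without strict complementarity we do not claim necessity, since a perturbation of (3.2) may then also alter the complementarity condition itself.

## 4 Generalized Nash equilibrium problem

Let players $j=1,2$ minimize $f_j(x^1,x^2)$ with respect to $x^j$, subject to shared constraints $g(x^1,x^2)\le0$. All data are of class $C^2$. In [1, Section 4], the perturbed constraints remain common to both players. Here each player's copy may be perturbed separately, as happens when the players estimate the constraints independently.

With the Lagrangians $L_j=f_j+\langle\mu^j,g\rangle$, the Karush–Kuhn–Tucker (KKT) conditions form a square complementarity problem in $z=(x^1,x^2,\mu^1,\mu^2)$, with $x^1$ and $x^2$ free:

$$F(z)=\Big(\frac{\partial L_1}{\partial x^1},\ \frac{\partial L_2}{\partial x^2},\ -g,\ -g\Big). \tag{4.1}$$

Perturbations of the data that are small in $C^2$ change $F$ by a $C^1$-small term on bounded sets. So Section 3 applies.

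Consider a strictly complementary solution with active set $A$. Assume the regularity condition of [1, Section 4]: the Jacobian of $(\partial L_1/\partial x^1,\partial L_2/\partial x^2,g_A)$ with respect to $(x^1,x^2,\mu^1_A,\mu^2_A)$ has full row rank. Since (4.1) repeats the rows of $g_A$, the corank at this solution is $|A|$. Thus arcs of such solutions with one active shared constraint are the edges of limited capacity in Theorem 2.1, while such solutions with two or more active constraints belong to $Z_2$.

No strictly complementary solution with $A\ne\emptyset$ is robust by itself, because shifting one copy of an active constraint leaves no solution nearby. It is therefore of interest that a nonisolated equilibrium can be robust.

**Example 4.1** Let $x^1,x^2\in\mathbb R^3$, let the shared constraints be $x^1+x^2\ge0$, and set

$$M_1=\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix},\qquad M_2=\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&1\end{pmatrix}.$$

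These matrices are nonsingular. For $\kappa>0$, define $H_1=M_1^{-1}(I-\kappa M_2)$, $H_2=M_2^{-1}(I-\kappa M_1)$, and

$$f_1=\tfrac\kappa2\|x^1\|^2+\langle x^1,H_1x^2\rangle,\qquad f_2=\tfrac\kappa2\|x^2\|^2+\langle x^2,H_2x^1\rangle .$$

Stationarity means $\mu^1=\kappa x^1+H_1x^2$ and $\mu^2=H_2x^1+\kappa x^2$. For small $\kappa$ this relation is invertible, and it implies $x^1+x^2=M_1\mu^1+M_2\mu^2$.

Eliminating $x$ gives the homogeneous linear complementarity problem in $(\mu^1,\mu^2)$ with the matrix

$$\begin{pmatrix}M_1&M_2\\M_1&M_2\end{pmatrix}.$$

By the Schur complement formula, the elimination preserves the coranks in Proposition 3.1 and multiplies all determinants there by the same nonzero factor.

By the column-sum argument of Example 3.1, at most one constraint carries a positive multiplier. So the solutions form the ray $\mu^1=\mu^2=(0,0,t)$, $t\ge0$. For $t>0$ they are strictly complementary and have corank one. Hence $b=1$, and the equilibria form a ray issuing from $0$.

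Now relax the constraints of player $j$ to $x^1+x^2+q^j\ge0$, where $0<q^1<q^2$. Then $\mu^2=0$. The supports of $\mu^1$ are $\emptyset$, $\{1\}$, $\{2\}$ and $\{3\}$, so the signed count is $-2$. By (3.3), $|\iota|\ge3/2>b/2$, and the KKT solution $0$ is robust.

Under uniformly $C^2$-small perturbations, the Lagrangians at nearby KKT points remain convex in the players' own variables. These points are therefore equilibria. Consequently, the nonisolated equilibrium $0$ survives all sufficiently $C^2$-small perturbations of both objectives and of each player's copy of the constraints.
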